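# Active Learning of Integer Predictors: Lattice Uncertainty and the Value of Adaptivity

Claude

*Autonomous unpublished manuscript*

We study active learning of a vector-valued linear model with $m$ integer coefficients, Gaussian noise and an arbitrary finite feature space. Some labels settle an integer coefficient and others leave it ambiguous, so reacting to the labels seems valuable. We show that it saves little. For exact recovery, a design fixed in advance with $4n$ labels matches every active learner with $n$ labels, and the factor 4 is optimal. For the worst-case prediction error, we prove a Kiefer–Wolfowitz theorem for lattices, which characterizes the minimax risk up to universal constants in the risk and the budget. For any seminorm of the error, and in a two-point form for arbitrary losses, a fixed design matches the risk of every active learner up to a constant, using $\mathrm{polylog}(m)$ times as many labels plus one basis of features. We apply these results to contextual stochastic linear optimization (CSLO).

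## 1 INTRODUCTION

When labels are costly, a learner must decide which features deserve one. The paper *Active Learning by Prediction Uncertainty* [Submission 1653, 2024] proposes the algorithm IWAL-PU, which labels a feature with probability proportional to the disagreement among the plausible predictors. That paper uses integrality twice. Its Example 1 obtains a better rate by confining one unknown mean to a grid, and its experiments search over integer coefficient matrices. Its error bounds for regression, however, do not use integrality.

Integer coefficients change the problem. With real coefficients and a Gaussian prior, the posterior covariance does not depend on the observed labels. With integer coefficients it does: a sample mean of 3.02 may be conclusive while a sample mean of 3.49 is not. This leads to our question. *For integer predictors, what is the right measure of prediction uncertainty, and how many labels can be saved by reacting to the labels already seen?*

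The answer rests on the variance of a prediction under a discrete Gaussian on the coefficient lattice, which we call the *lattice uncertainty*. Our contributions are as follows.

- For every loss that is a function of the estimation error, we compare all active learners with one estimator run on a fixed design. The factor lost in labels is polylogarithmic in $m$ and does not depend on the features or the noise level (Theorem 1).
- For CSLO, this bounds the value of adaptivity over every feasible region, for the decision loss under worst-case known cost offsets (Proposition 2).
- We remove the logarithms for two criteria:
  - For exact recovery, the largest possible gain from adaptivity is exactly 4 (Theorem 2).
  - For the worst-case prediction error, a convex design problem characterizes the minimax risk. Its solutions label only the features of largest lattice uncertainty (Theorem 3).

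### 1.1 Example of application: Integer Treatment Scores

Suppose the effect of a drug is a point score $\theta^Tx$ with $\theta\in\mathbb Z^p$, observed with standard Gaussian noise. Let the patient types be $e_1$ and $e_i-2e_{i-1}$ for $2\le i\le p$.

The vector $(1,2,\dots,2^{p-1})$ is orthogonal to every type except $e_1$. Hence, under any fixed design with $n$ labels, the least-squares estimate of $\theta_p$ has variance at least $4^{p-1}/n$. Rounding that estimate needs $\Omega(4^p)$ labels.

On the other hand, the types form a basis of $\mathbb Z^p$. Rounding the mean response of each type recovers $\theta$ from $O(p\log p)$ labels. The uncertainty of the real-valued model can therefore be a very poor guide to the integer model.

### 1.2 Related work

IWAL-PU builds on Beygelzimer et al. [2009]. For CSLO, Liu et al. [2023] select labels by margin and Wan et al. [2026] by directional uncertainty. These works do not characterize the label complexity of integer classes.

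For real coefficients, Kiefer and Wolfowitz [1960] identify the design that minimizes the largest prediction variance. Example 1 shows that this design can waste a factor of order $p$ for integer coefficients. Freezing one good run of an adaptive method, as we do in Theorem 1, is a standard device for Gaussian priors [Plaskota, 1996].

Active hypothesis testing covers general finite classes. Chernoff [1959] and Naghshvar and Javidi [2013] obtain sharp results as the error probability vanishes. The approximation guarantees of Gan et al. [2021] grow with the logarithm of the class size, which is at least linear in $m$ here. Our bounds are non-asymptotic, and the factors in Theorems 2 and 3 do not depend on $m$.

Integer estimation under a *given* design is studied by Hassibi and Boyd [1998] and Teunissen [2003]. The closest result to Theorem 2 is Lemma 3.4 of Chung et al. [2013], which bounds the decoding probability of a given lattice by its Gaussian mass at two scales. We carry their symmetrization over to adaptive experiments. We know of no earlier counterpart to Theorems 1 and 3.

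## 2 DECODE-THEN-SAMPLE FOR GENERAL LOSS FUNCTIONS

This section sets up the model, states the estimator and compares it with all active learners.

### 2.1 Preliminary knowledge about designs and lattices

The feature space $\mathcal X\subset\mathbb R^p$ is finite and spans $\mathbb R^p$. The unknown matrix $\Theta^*$ lies in $\Lambda:=\mathbb Z^{d\times p}$, and $m:=dp$. Each request at $x$ returns $c=\Theta^*x+\varepsilon$, with fresh noise $\varepsilon\sim N(0,\sigma^2I_d)$ and $\sigma$ known.

An *active learner* chooses features using past labels and its own randomness, stops almost surely, and outputs $\hat\Theta\in\mathbb R^{d\times p}$. This includes stream-based learners such as IWAL-PU, because the unlabeled stream can be counted as internal randomness.

A *design* is a map $a:\mathcal X\to\mathbb R_+$. We write

$$|a|:=\sum_xa(x),\qquad \Sigma_a:=\sum_xa(x)xx^T,\qquad \|Z\|_a^2:=\sigma^{-2}\sum_xa(x)\|Zx\|^2 .$$

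The design is *spanning* if $\Sigma_a\succ0$. A *fixed design* is an integer-valued design chosen before any label is seen. On a stream with full support, it is run by labeling the first $a(x)$ arrivals of each $x$. Throughout, $b$ denotes a design with one label on each of $p$ linearly independent features.

For spanning $a$, an *$a$-observation* is $Y=\Theta^*+W$, where $W$ is standard Gaussian for the Euclidean norm $\|\cdot\|_a$. Any fixed design $a'$ with $\Sigma_{a'}\succeq\Sigma_a$ produces one: take the least-squares estimate and add independent Gaussian noise.

For spanning $a$, let $D_{a,y}$ be the distribution on $\Lambda$ with weights proportional to $e^{-\|\Theta-y\|_a^2/2}$, and let $D_a:=D_{a,0}$.

**Definition 1 (Theta function and lattice uncertainty).**

$$\vartheta(a):=\sum_{Z\in\Lambda}e^{-\|Z\|_a^2/2},\qquad u_a(x):=\mathbb E_{Z\sim D_a}\|Zx\|^2 .$$

Thus $2u_a(x)$ is the mean squared disagreement at $x$ between two independent predictors drawn from $D_a$. It does not depend on the observed labels.

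Let $\tau$ be the transcript of a learner, including its randomness, and let $a_\tau$ count its labels. The selection rules cancel from likelihood ratios, so the likelihood of $\Theta$ relative to $0$ is

$$L_\Theta=\exp\big(\ell_\tau(\Theta)-\|\Theta\|_{a_\tau}^2/2\big),\qquad \ell_\tau\text{ linear}.\tag{1}$$

Under a prior $D_{a_0}$, the posterior is therefore $D_{a_0+a_\tau,y}$ for some $y$ depending on $\tau$.

We use three known results. The determinant of a lattice is its covolume within its span, and $\det\{0\}=1$.

**Fact 1 (Reverse Minkowski theorem [Regev and Stephens-Davidowitz, 2017a]).** *Let $t=10(\log m+2)$. If a lattice $L$ has rank at most $m$ and all its sublattices have determinant at least 1, then $\sum_{z\in L}e^{-\pi t^2\|z\|^2}\le3/2$.*

Our proofs work with any $t$ that has this property. The recent preprint of Letwin et al. [2026] gives $t=O(\sqrt{\log m})$.

**Fact 2 ([Regev and Stephens-Davidowitz, 2017b]).** *For every $y$, $\mathrm{Cov}(D_{a,y})\succeq\mathrm{Cov}(D_a)$.*

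**Fact 3 ([de Carli Silva et al., 2016]).** *Given positive semidefinite $k\times k$ matrices $B_1,\dots,B_N$ and $\eta\in(0,1)$, there are weights $y_i\ge0$, of which $O(k/\eta^2)$ are nonzero, with $\sum B_i\preceq\sum y_iB_i\preceq(1+\eta)\sum B_i$.*

Apply Fact 3 to the matrices $a(x)\,\mathrm{diag}(xx^T,1)$ with $\eta=1/7$, and round the resulting design up. This shows that an $a$-observation costs at most $\frac87|a|+C_0p$ labels, for a universal constant $C_0$.

### 2.2 The decode-then-sample algorithm

Algorithm 1 splits the lattice into a dense part and a sparse quotient. It decodes the quotient and treats the dense part as if it were continuous. The split is one step of the canonical filtration used in [Regev and Stephens-Davidowitz, 2017a], and the last step is randomized rounding as in [Peikert, 2010]. Set $\kappa:=\lceil8t^4\rceil+4$.

**Algorithm 1** Decode-Then-Sample

**Input:** A spanning design $a$. All geometry refers to $\|\cdot\|_a$.

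1. Choose a sublattice $M\subseteq\Lambda$ minimizing $\det(M)/r^{\operatorname{rank}M}$, where $r:=\sqrt\pi/t$.
2. Write each matrix as $Z=Z_1+Z_2$, with $Z_1\in\operatorname{span}M$ and $Z_2\perp M$. Let $\Lambda_2:=\{Z_2:Z\in\Lambda\}$.
3. Acquire a $\kappa a$-observation $Y$. Let $\hat U$ be a point of $\Lambda_2$ nearest to $Y_2$.
4. Add independent Gaussian noise to $Y_1$ to obtain $Y_1'\sim N(\Theta_1^*,I)$ on $\operatorname{span}M$.
5. **Return** $\hat\Theta$ drawn from $\{\Theta\in\Lambda:\Theta_2=\hat U\}$ with weights $e^{-\|\Theta_1-Y_1'\|^2/2}$.

The minimum in step 1 exists because only finitely many sublattices have determinant below a given bound. A minimizer satisfies $M=\Lambda\cap\operatorname{span}M$. Hence $\Lambda_2$ is a lattice, and each fiber $\{\Theta\in\Lambda:\Theta_2=U\}$ is a coset of $M$.

### 2.3 Risk and label complexity analysis

Let $\psi:\mathbb R^{d\times p}\to\mathbb R_+$ be any measurable loss of the error. Define its *two-point form* by

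$$\psi^\circ(Z):=\inf_E\{\psi(E)+\psi(E-Z)\}.$$

If $\psi$ is a seminorm, then $\psi^\circ=\psi$. If $\psi$ is a squared seminorm, then $\psi^\circ=\psi/2$. If $\psi(E)=\mathbb 1\{E\notin K\}$, then $\psi^\circ(Z)\ge\mathbb 1\{Z\notin K-K\}$, with no convexity assumption on $K$.

**Theorem 1 (Label complexity for general losses).** *Let $n,R>0$. Suppose that, for every $\Theta^*\in\Lambda$, an active learner uses at most $n$ labels in expectation and has $\mathbb E\psi(\hat\Theta-\Theta^*)\le R$. Then there is a fixed design with at most $2\kappa n+p$ labels on which Algorithm 1 satisfies*

$$\mathbb E\psi^\circ(\hat\Theta-\Theta^*)\le108R\qquad\text{for every }\Theta^*\in\Lambda .$$

Here $\kappa=O(\log^4m)$ by Fact 1, and $\kappa=O(\log^2m)$ with the bound of Letwin et al. The loss affects only the choice of design. For squared error, the relevant quantity is the lattice uncertainty.

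**Proposition 1 (Mean squared prediction error).** *Let $\mu$ be a distribution on $\mathcal X$.*

- *(a) Every active learner with at most $n$ labels satisfies*
$$\sup_{\Theta^*}\mathbb E\,\mathbb E_{x\sim\mu}\|(\hat\Theta-\Theta^*)x\|^2\ \ge\inf_{a\text{ spanning},\ |a|\le n+1}\mathbb E_{x\sim\mu}u_a(x).$$
- *(b) For every spanning $a$, Algorithm 1 uses at most $\frac87\kappa|a|+C_0p$ labels and satisfies $\mathbb E\|(\hat\Theta-\Theta^*)x\|^2\le108\,u_a(x)$ for all $x$ and $\Theta^*$.*

#### 2.3.1 Proof of Theorem 1

Fix a spanning design $a$, let $M$ be as in Algorithm 1, and let $k=\operatorname{rank}M$. For $v\in\operatorname{span}M$ and $Z\in\Lambda$, put

$$g_s(v):=\frac{\det M}{(2\pi s)^{k/2}}e^{-\|v\|^2/(2s)},\qquad Q(Z):=g_2(Z_1)\,e^{-(t^4+1/2)\|Z_2\|^2}.$$

We show that $Q$ bounds the error law of the algorithm from above, and bounds the spread of every possible posterior from below.

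**Lemma 1.** *We have $\sum_{U\in\Lambda_2}e^{-t^4\|U\|^2}\le\frac32$. Moreover, for $s\ge\frac12$ and $y\in\operatorname{span}M$,*

$$\tfrac12\le\sum_{v\in M+y}g_s(v)\le\tfrac32 .$$

**Proof of Lemma 1.** Let $N\subseteq\Lambda_2$ be a sublattice of rank $j$. Its preimage in $\Lambda$ has rank $k+j$ and determinant $\det M\det N$. Minimality of $M$ gives $\det N\ge r^j$. Applying Fact 1 to $\Lambda_2/r$ proves the first claim.

Next let $N$ be a primitive sublattice of rank $j$ of the dual lattice $M^*$. Then $M\cap N^\perp$ has rank $k-j$ and determinant $\det M\det N$, so $\det N\ge r^{-j}$. Non-primitive sublattices have larger determinants. Applying Fact 1 to $rM^*$ gives $\sum_{V\in M^*\setminus\{0\}}e^{-\pi^2\|V\|^2}\le\frac12$. The second claim now follows from Poisson summation:

$$\sum_{v\in M+y}g_s(v)=\sum_{V\in M^*}e^{-2\pi^2s\|V\|^2}\cos(2\pi\langle V,y\rangle).\qquad\square$$

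**Lemma 2.** *Algorithm 1 satisfies $\mathbb P(\hat\Theta-\Theta^*=Z)\le2Q(Z)$ for all $Z\in\Lambda$.*

**Proof of Lemma 2.** The event $\hat U=\Theta_2^*+Z_2$ implies $\langle Y_2-\Theta_2^*,Z_2\rangle\ge\|Z_2\|^2/2$. The noise has covariance $I/\kappa$, so this event has probability at most $e^{-\kappa\|Z_2\|^2/8}$, and $\kappa/8\ge t^4+\frac12$.

Given this event and $Y_1'$, Lemma 1 shows that the output is $\Theta^*+Z$ with probability at most $2g_1(\Theta_1^*+Z_1-Y_1')$. Since $Y_1'$ is independent of $Y_2$, averaging over it gives $2g_2(Z_1)$. □

**Lemma 3.** *For all $y,E\in\mathbb R^{d\times p}$ and every loss $\psi$,*

$$\sum_{Z\in\Lambda}Q(Z)\psi^\circ(Z)\le27\,\mathbb E_{\Theta\sim D_{a,y}}\psi(E-\Theta).$$

**Proof of Lemma 3.** Let $f$ be the distribution on $\Lambda_2$ proportional to $e^{-\|U-y_2\|^2/2}$. By Lemma 1, $D_{a,y}(\Theta)=g_1(\Theta_1-y_1)f(\Theta_2)/A$ with $A\le\frac32$. Define symmetric weights on pairs of lattice points:

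$$\Gamma(\Theta,\Theta'):=g_1(\Theta_1-y_1)\,g_1(\Theta_1'-y_1)\,\min\{f(\Theta_2),f(\Theta_2')\}\,e^{-t^4\|\Theta_2-\Theta_2'\|^2}.$$

Bound the minimum by $f(\Theta_2)$, then sum over $\Theta'$ fiber by fiber. Both parts of Lemma 1 give

$$\sum_{\Theta'}\Gamma(\Theta,\Theta')\le\tfrac94\,g_1(\Theta_1-y_1)f(\Theta_2)\le\tfrac{27}8D_{a,y}(\Theta).\tag{2}$$

We next bound from below the weight of the pairs with difference $Z$. We have

$$g_1(v)g_1(v+Z_1)=g_2(Z_1)\,g_{1/2}(v+Z_1/2).$$

By Lemma 1, the sum of this expression over any coset of $M$ is at least $\frac12g_2(Z_1)$. For the quotient, the identity $f(U+Z_2)f(U-Z_2)=f(U)^2e^{-\|Z_2\|^2}$ implies

$$\min\{f(U),f(U+Z_2)\}+\min\{f(U),f(U-Z_2)\}\ge f(U)e^{-\|Z_2\|^2/2}.$$

The two terms on the left have the same sum over $U\in\Lambda_2$, so each sum is at least $\frac12e^{-\|Z_2\|^2/2}$. Therefore

$$\sum_\Theta\Gamma(\Theta,\Theta+Z)\ge\tfrac14Q(Z).\tag{3}$$

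Finally, $\psi^\circ(\Theta'-\Theta)\le\psi(E-\Theta)+\psi(E-\Theta')$. Multiply by $\Gamma(\Theta,\Theta')$ and sum over pairs. Using (3) on the left and (2) on the right proves the lemma. □

**Proof of Theorem 1.** Draw $\Theta^*$ from $D_{b/\kappa}$, and let $R_\tau$ be the posterior risk of the learner's output. Then $\mathbb E[|a_\tau|/n+R_\tau/R]\le2$. So some transcript has $|a_\tau|\le2n$ and $R_\tau\le2R$.

By (1), its posterior is $D_{a,y}$ with $a=a_\tau+b/\kappa$. The design $\kappa a$ is integer-valued and has size at most $2\kappa n+p$. By Lemmas 2 and 3, Algorithm 1 with input $a$ has $\mathbb E\psi^\circ(\hat\Theta-\Theta^*)\le54R_\tau\le108R$. □

**Proof of Proposition 1.** For (a), use the prior $D_{b/p}$. By Fact 2, the posterior mean squared error at $x$ is at least $u_{a_\tau+b/p}(x)$, and $|a_\tau+b/p|\le n+1$. For (b), apply Lemmas 2 and 3 with $y=E=0$ and $\psi(Z)=\|Zx\|^2$. □

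## 3 LABEL COMPLEXITY FOR CONTEXTUAL STOCHASTIC LINEAR OPTIMIZATION

We first apply Theorem 1 to decision losses. We then refine it for two criteria that control the decision loss over all feasible regions at once.

### 3.1 Bounds for the SPO risk

Let $S\subset\mathbb R^d$ be a compact feasible region of diameter $D_S$, and let $w^*(c)$ minimize $c^Tw$ over $S$. The SPO loss of Elmachtoub and Grigas [2022] is $\ell_{\rm SPO}(\hat c,c)=c^T(w^*(\hat c)-w^*(c))$.

At decision time the cost may contain a known offset $o(x)$, such as current drug prices. The excess SPO risk of $\hat\Theta$ is then

$$\mathbb E_{x\sim\mu}\,\ell_{\rm SPO}\big(\hat\Theta x+o(x),\,\Theta^*x+o(x)\big).$$

We call its supremum over $o$ the *offset-robust SPO risk*. It is at least the usual excess SPO risk, which is the case $o=0$.

**Lemma 4.** *Let $\omega_S(e):=\max_{w,w'\in S}e^T(w-w')$. Then $\sup_o\ell_{\rm SPO}(\hat c+o,c+o)=\omega_S(\hat c-c)$.*

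**Proof of Lemma 4.** Put $e=\hat c-c$, $\hat w=w^*(\hat c+o)$ and $w=w^*(c+o)$. Optimality of $\hat w$ gives $(c+o)^T(\hat w-w)\le e^T(w-\hat w)\le\omega_S(e)$, as in Lemma 2 of [Submission 1653, 2024].

Conversely, take $o=\eta e-\hat c$ with $\eta\in(0,1)$. The predicted cost is $\eta e$ and the true cost is $-(1-\eta)e$, so the loss is $(1-\eta)\omega_S(e)$. Let $\eta\to0$. □

The map $E\mapsto\mathbb E_{x\sim\mu}\omega_S(Ex)$ is a seminorm, so Theorem 1 gives the following.

**Proposition 2.** *Fix any $S$ and $\mu$. Suppose an active learner uses at most $n$ labels in expectation and has expected offset-robust SPO risk at most $R$, for all $\Theta^*\in\Lambda$. Then a fixed design with at most $2\kappa n+p$ labels achieves $108R$ for all $\Theta^*\in\Lambda$.*

### 3.2 Refined bounds for exact recovery

Exact recovery makes the excess SPO risk zero for every $S$. For this criterion we also treat bounded coefficients. Let $\mathcal H_B\subseteq\Lambda$ contain the matrices with entries in $[-B,B]$, where $B$ is a positive integer or $\infty$. Define

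$$\Phi_B(n):=\min_{a\text{ integer-valued},\ |a|\le n}\ \sum_{Z\in\mathcal H_{2B}}e^{-\|Z\|_a^2/2}.$$

**Theorem 2 (The adaptivity gap is 4).**

- *(a) Every active learner with at most $n$ labels has $\inf_{\Theta^*\in\Lambda}\mathbb P(\hat\Theta=\Theta^*)\le1/\Phi_\infty(n)$. For finite $B$ and $B'$, it also has*
$$\min_{\Theta^*\in\mathcal H_{B'}}\mathbb P(\hat\Theta=\Theta^*)\le e^{2mB/B'}/\Phi_B(n).$$
- *(b) For every $B\le\infty$, a fixed design with at most $4n$ labels achieves $\mathbb P(\hat\Theta=\Theta^*)\ge1/\Phi_B(n)$ for all $\Theta^*\in\mathcal H_B$.*
- *(c) Let $d=\sigma=1$, $\mathcal X=\{e_1,\dots,e_p\}$ and $\epsilon\in(0,1)$. As $p\to\infty$, some active learner with at most $(2+\epsilon)p\ln p$ labels has worst-case success probability on $\Lambda$ tending to 1. For every fixed design with at most $(8-\epsilon)p\ln p$ labels, it tends to 0.*

On $\Lambda$, parts (a) and (b) show that a fixed design with $4n$ labels succeeds at least as often, in the worst case, as any active learner with $n$ labels. Part (c) shows that 4 cannot be lowered. It is proved in the appendix.

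**Proof of Theorem 2(a) and (b).** By (1), $L_{\Theta+Z}L_{\Theta-Z}=L_\Theta^2e^{-\|Z\|_{a_\tau}^2}$. Apply the AM–GM inequality and sum over the symmetric set $\mathcal H_{2B}$. On every transcript,

$$\sum_{Z\in\mathcal H_{2B}}L_{\Theta+Z}\ge\Phi_B(n)L_\Theta .$$

Taking $\Theta=\hat\Theta$ gives

$$\Phi_B(n)\sum_{\Theta\in\mathcal H_{B'}}L_\Theta\mathbb 1\{\hat\Theta=\Theta\}\le\sum_{\Theta\in\mathcal H_{B'+2B}}L_\Theta .$$

Take expectations under $\Theta^*=0$ and divide by $|\mathcal H_{B'}|$. The average success probability on $\mathcal H_{B'}$ is at most $\big(1+\frac{4B}{2B'+1}\big)^m/\Phi_B(n)$, which proves the finite bound. Now let $B'\to\infty$ and then $B\to\infty$. There are finitely many designs, so $\Phi_B(n)\uparrow\Phi_\infty(n)$. This proves (a).

For (b), assume $\Phi_B(n)<\infty$ and let $a$ attain it. Label according to $4a$, and output $\Theta\in\mathcal H_B$ with probability proportional to $\sqrt{L_\Theta}$. We have

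$$\mathbb E\sqrt{L_{\Theta^*+Z}/L_{\Theta^*}}=e^{-\|Z\|_{4a}^2/8}=e^{-\|Z\|_a^2/2}.$$

By Jensen's inequality, the success probability is

$$\mathbb E\Big[\Big(\sum_{\Theta\in\mathcal H_B}\sqrt{L_\Theta/L_{\Theta^*}}\Big)^{-1}\Big]\ge1/\Phi_B(n).\qquad\square$$

### 3.3 Refined bounds for the worst-case prediction error

Define the worst-case prediction error of a learner by

$$\mathcal R:=\sup_{\Theta^*\in\Lambda}\max_{x\in\mathcal X}\mathbb E\|(\hat\Theta-\Theta^*)x\|^2 .$$

By Lemma 4, the expected excess SPO risk is at most $D_S\sqrt{\mathcal R}$ for every $S$ and $\mu$.

Let $F:=\ln\vartheta$. For each $n>0$, let $a_n$ minimize $F$ subject to $|a|=n$, and put $\bar u(n):=\max_xu_{a_n}(x)$.

**Theorem 3 (A Kiefer–Wolfowitz theorem for lattices).**

- *(a) The minimizer $a_n$ exists and is spanning. A spanning design $a$ of size $n$ is a minimizer if and only if it is supported on the maximizers of $u_a$.*
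- *(b) Every active learner with at most $n$ labels has $\mathcal R\ge\bar u(2n)/2$. If $n<p$, then $\mathcal R=\infty$.*
- *(c) A fixed design with at most $8n+C_0p$ labels achieves $\mathcal R\le2\bar u(n)$.*

In particular, a fixed design with at most $(16+C_0)n$ labels has at most four times the error of any active learner with $n$ labels. For real coefficients, the classical value is $\sigma^2m/n$. The quantity $\bar u(n)$ replaces it at every noise level.

The proof of (c) uses the entropy that remains after an $a$-observation,

$$H(a):=\mathbb E\ln\sum_{Z\in\Lambda}e^{\langle Z,W\rangle_a-\|Z\|_a^2/2},$$

where $W$ is standard Gaussian for $\|\cdot\|_a$. Given an $a$-observation $Y$, let $\tilde\Theta_a$ be the mean of $D_{a,Y}$. This is the best integer-equivariant estimator of Teunissen [2003].

**Lemma 5.** *On spanning designs, $H$ is smooth, $F(a)\le H(a)\le F(a/4)$, and for every $\Theta^*\in\Lambda$,*

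$$\frac{\partial H}{\partial a(x)}=-\frac1{2\sigma^2}\,\mathbb E\|(\tilde\Theta_a-\Theta^*)x\|^2 .$$

The derivative formula is a form of the I-MMSE identity [Guo et al., 2005]. The lemma is proved in the appendix.

**Proof of Theorem 3.** *Part (a).* The function $F$ is a log-sum-exp of linear functions. It is nonnegative, convex, lower semicontinuous and nonincreasing.

Poisson summation gives $\vartheta(a)\ge\vartheta(a+\eta b)\ge(2\pi)^{m/2}/\det\Lambda$, with the determinant measured in $\|\cdot\|_{a+\eta b}$. Letting $\eta\to0$ shows that $F=\infty$ on non-spanning designs. Hence $a_n$ exists and is spanning.

On spanning designs, $\partial F/\partial a(x)=-u_a(x)/(2\sigma^2)$. Part (a) is therefore the first-order optimality condition. Convexity then gives, for every design $a$,

$$F(a)\ge F(a_n)-\frac{\bar u(n)}{2\sigma^2}(|a|-n).\tag{4}$$

*Part (b).* Use the prior $D_{\eta b}$ and put $a'=a_\tau+\eta b$. By Fact 2, $\mathcal R\ge\mathbb Eu_{a'}(x)$ for every $x$. Monotonicity and convexity give

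$$F(a_{2n})\ge F(a'+a_{2n})\ge F(a')-\frac1{2\sigma^2}\sum_xa_{2n}(x)u_{a'}(x).$$

Take expectations, and apply (4) with $2n$ in place of $n$:

$$2n\mathcal R\ge2\sigma^2\,\mathbb E[F(a')-F(a_{2n})]\ge(n-\eta p)\,\bar u(2n).$$

Let $\eta\to0$. If $n<p$, none of the finitely many possible designs $a_\tau$ is spanning, so the middle term tends to infinity.

*Part (c).* Let $\lambda=\bar u(n)/\sigma^2>0$, and let $a^*$ minimize $H(a)+\lambda|a|$ over spanning designs. It exists because $H\ge F\ge0$ confines each sublevel set to a compact set of spanning designs.

Increasing $a^*(x)$ cannot decrease the objective. By Lemma 5,

$$\mathbb E\|(\tilde\Theta_{a^*}-\Theta^*)x\|^2\le2\sigma^2\lambda=2\bar u(n)\qquad\text{for all }x\text{ and }\Theta^*.$$

It remains to bound $|a^*|$. By (4), Lemma 5 and comparison with the design $4a_n$,

$$F(a_n)-\tfrac\lambda2(|a^*|-n)+\lambda|a^*|\le H(a^*)+\lambda|a^*|\le H(4a_n)+4\lambda n\le F(a_n)+4\lambda n .$$

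Thus $|a^*|\le7n$, and an $a^*$-observation costs at most $8n+C_0p$ labels. □

## 4 EXAMPLES OF DESIGNS

In both examples $d=\sigma=1$, and the goal is exact recovery with probability 0.9. The first shows that real-valued uncertainty can select the wrong features, whatever estimator is used afterwards.

**Example 1 (Leverage scores lose a factor $p$).** Let $\mu$ be uniform on $\{\eta e_1,e_2,\dots,e_p\}$, and let $\Xi=\mathbb E_\mu xx^T$. Every feature has $x^T\Xi^{-1}x=p$. The Kiefer–Wolfowitz design is uniform, and so are both heuristic weightings tested in Section 5 of [Submission 1653, 2024].

Distinguishing $0$ from $e_1$ requires $\Omega(\eta^{-2})$ labels at $\eta e_1$, so these rules need $\Omega(p\eta^{-2})$ labels in total. In contrast, $O(\eta^{-2})$ labels at $\eta e_1$ and $O(\log p)$ at each other feature make $\vartheta\le10/9$. By Theorem 2(b), $O(\eta^{-2}+p\log p)$ labels suffice. □

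For bounded coefficients, Theorem 2 compares a fixed design on one box with active learners on a larger box. The second example shows that some enlargement is necessary.

**Example 2 (Adaptivity at the boundary of a box).** Let $s_1,\dots,s_k\in\{\pm1\}^k$ be the rows of a Hadamard matrix, and let $p=2k$. Write the parameter as $(\alpha,\beta)\in\mathcal H_B$ with $\alpha,\beta\in\mathbb Z^k$. Take $k$ strong features that measure large multiples of the coordinates of $\alpha-2B\sum_j\beta_js_j$, and $k$ weak features that measure $\eta\beta_j$.

Two distinct parameters with the same strong responses differ by $(2B\sum_j\gamma_js_j,\gamma)$, where $\|\sum_j\gamma_js_j\|_\infty\le1$. Orthogonality forces $\gamma=\pm e_j$ for some $j$, and their first blocks are then $\pm Bs_j$.

The strong features therefore leave at most two candidates, and one weak feature separates them. An active learner needs $k+O(\eta^{-2})$ labels. A fixed design must separate $(-Bs_j,0)$ from $(Bs_j,e_j)$ for every $j$, so it needs $\Omega(k\eta^{-2})$. □

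## 5 CONCLUSIONS AND FUTURE DIRECTIONS

For integer predictors, prediction uncertainty governs the label complexity once it is measured on the coefficient lattice. Reacting to observed labels saves at most a factor of 4 for exact recovery, a constant for the worst-case prediction error, and a polylogarithmic factor for general losses of the error.

Several questions remain. We have not shown that the logarithms in Theorem 1 are necessary. Theorems 1 and 3 take the worst case over the whole lattice, and all results assume a well-specified Gaussian model. For the SPO risk without offsets, we prove only upper bounds. Finally, our results concern labels rather than running time: the algorithms solve lattice problems and are not claimed to be efficient.

## A COMPLEMENTARY PROOFS

**Proof of Theorem 2(c).** The construction pools, over many coordinates, the classical factor-4 advantage of sequential tests for a Gaussian mean [Wald, 1947].

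Choose $\gamma\in(0,\frac12)$ with $(2+\epsilon/2)(1-\gamma)^2>2$. Label each coordinate $k=\lceil(2+\epsilon/2)\ln p\rceil$ times. If the sample mean is within $\gamma$ of an integer, accept that integer. Otherwise take $\lceil9\ln p\rceil$ fresh labels and round their mean.

A coordinate is wrong with probability at most $2e^{-k(1-\gamma)^2/2}+2p^{-9/8}=o(1/p)$. It reaches the second stage with probability at most $2e^{-k\gamma^2/2}=o(1)$. By Markov's inequality, the procedure needs more than $(2+\epsilon)p\ln p$ labels with probability $o(1)$. Stopping it at that budget proves the first claim.

Now take a fixed design with at most $(8-\epsilon)p\ln p$ labels. At least $\epsilon p/16$ coordinates receive at most $(8-\epsilon/2)\ln p$ labels each. Under the uniform prior on $\{0,1\}^p$, the Bayes rule treats the coordinates independently. It errs on each such coordinate with probability at least

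$$q=\mathbb P\Big(N(0,1)>\tfrac12\sqrt{(8-\epsilon/2)\ln p}\Big)=p^{-1+\epsilon/16-o(1)}.$$

Its success probability is at most $(1-q)^{\epsilon p/16}$, which tends to 0. □

**Proof of Lemma 5.** Pairing $Z$ with $-Z$ and using $\cosh\ge1$ gives $H(a)\ge F(a)$.

For the upper bound, let $\varphi$ be the density of $W$, and define

$$\nu(W)=\frac{\varphi(W)}{\sum_Z\varphi(W-Z)},\qquad q(W)=\frac{\sqrt{\varphi(W)}}{\sum_Z\sqrt{\varphi(W-Z)}}.$$

Both are probability distributions on each coset of $\Lambda$, and $\nu$ is the conditional law of $W$ given its coset. The inequalities of Gibbs and Jensen give

$$H(a)=-\mathbb E\ln\nu(W)\le-\mathbb E\ln q(W)\le\ln\sum_Z\mathbb E\sqrt{\frac{\varphi(W-Z)}{\varphi(W)}}=\ln\sum_Ze^{-\|Z\|_a^2/8}=F(a/4).$$

For the derivative, identify matrices with vectors $z\in\mathbb R^m$ and write $\|z\|_a^2=z^TJz$. Then $H=\mathbb E\,K(G,J)$, where $G=JW\sim N(0,J)$ and

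$$K(g,J):=\ln\sum_{z\in\mathbb Z^m}e^{z^Tg-z^TJz/2}.$$

The function $K(g,J)-g^TJ^{-1}g/2$ is smooth in $(J^{-1}g,J)$ and periodic in $J^{-1}g$. So all derivatives of $K$ grow at most polynomially in $g$, locally uniformly in $J\succ0$. This justifies differentiation under the expectation and Gaussian integration by parts.

Let $\langle\cdot\rangle$ denote the average with weights proportional to $e^{z^TG-z^TJz/2}$. The derivative of $H$ in a symmetric direction $J'$ is

$$\tfrac12\mathbb E\operatorname{tr}(J'\nabla_g^2K)-\tfrac12\mathbb E\langle z^TJ'z\rangle=-\tfrac12\mathbb E\big[\langle z\rangle^TJ'\langle z\rangle\big],$$

because $\nabla_g^2K=\langle zz^T\rangle-\langle z\rangle\langle z\rangle^T$. Increasing $a(x)$ corresponds to $z^TJ'z=\|Zx\|^2/\sigma^2$. Since $\langle z\rangle=\tilde\Theta_a-\Theta^*$, the formula follows. □
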